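\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title{An Octave Threshold for Lie Bracket Extremum Seeking with\\ Vanishing Input Oscillations on Nonsmooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremum seeking law of Abdelgalil and Taha finds the minimum of a class of smooth costs with vanishing input oscillations, and does not need the minimum value. We determine exactly when this property extends to all coercive convex costs and all initial conditions in the strict epigraph. It does if and only if there is one variable, or there are two variables whose dither frequencies differ by a factor of at most two. The overall frequency scale plays no role. When two frequencies differ by a factor larger than two, one weighted $\ell^1$ norm defeats the law at every frequency scale: an open set of solutions converges exponentially to non-optimal points. For a factor of exactly two, we also prove a lower bound on the convergence time for smooth costs and small initial amplitudes.
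\end{abstract}

\section{Introduction}
An extremum seeking controller minimizes a cost of which only the current value can be measured. Classical designs \cite{KW} and designs based on Lie bracket approximations \cite{Durr} probe the cost with a persistent oscillation, so they reach only a neighborhood of the minimizer. If the minimum value is known, the oscillation can be made to vanish there \cite{GZE,SK,SD}.

Abdelgalil and Taha \cite{AT} removed the need for that value while keeping amplitudes and frequencies bounded. They feed the generating functions of \cite{GZE,SD} with the gap between the cost and a decreasing upper bound on it, a device related to \cite{Sut19}. Their theorem covers $C^3$ costs that behave like a power near the minimizer, sufficiently high frequencies, and initial conditions in a subset of the epigraph. The relative frequencies may be any distinct positive integers. Later designs obtain exact convergence from time-varying gains \cite{GE,YDK}.

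For nonsmooth costs, the closest results that we know rely on averaging. Suttner \cite{Sut23} uses Lie bracket approximations in random directions. Abdelfattah, Eisa and Stechlinski \cite{AES} derive averaged systems in terms of generalized gradients. Williams \cite{Wil} observes that a periodic dither explores only a closed curve, and uses rationally independent frequencies to obtain practical stability for a smoothed cost. These works do not address the law of \cite{AT}. Its amplitude is set by feedback, and it is not clear whether a corner of the cost can switch the oscillation off too early.

The contribution of this paper is to answer that question for every dimension and every choice of distinct positive frequencies. The law converges from the whole strict epigraph for all coercive convex costs exactly when $n=1$, or when $n=2$ and the frequencies are at most an octave apart. Beyond an octave it fails on an open set for a fixed norm, however high the frequency. For $n\geq3$ no choice of frequencies prevents failure, although within an octave we construct only one failing solution. The counterexamples are nonsmooth, so they limit the theorem of \cite{AT} without contradicting it. They are in the spirit of McKinnon's convex counterexamples for the Nelder--Mead method \cite{McK}. The proofs use no averaging.

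\section{Main Theorem}
\textbf{Notations}: Vectors are bold, $\bm e_j$ is the $j$th coordinate vector, and $\|\cdot\|$ is the Euclidean norm. Clarke's generalized gradient \cite{Cla} is written $\partial J$, and $\bm x$ is \emph{stationary} if $\bm 0\in\partial J(\bm x)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assum}\label{A1}
The cost $J:\mathbb R^n\to\mathbb R$ is locally Lipschitz and coercive, that is, $J(\bm x)\to\infty$ as $\|\bm x\|\to\infty$.
\end{assum}

Write $J^*=\min J$ and $\tilde J=J-J^*$. Fix real relative frequencies $0<\omega_1<\dots<\omega_n$ and a scale $\omega>0$, and put $\Omega_j=2\pi\omega_j\omega$ and $c_j=\sqrt{2\Omega_j}$. After the sine and cosine terms are combined, the closed loop of \cite{AT} reads
\begin{equation}\label{sys}
\dot x_j=c_j\sqrt y\,\cos(\Omega_jt-\log y),\qquad \dot z=-y,\qquad y=z-J(\bm x).
\end{equation}
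We call $y$ the \emph{gap}. The right-hand side is locally Lipschitz on the strict epigraph $\{y>0\}$. Each initial condition there, taken at $t=0$, has a unique maximal solution on an interval $[0,t_+)$. We say that the solution \emph{succeeds} if $t_+=\infty$ and $z(t)\to J^*$. In that case $J(\bm x(t))\to J^*$ and the input $\dot{\bm x}(t)$ tends to zero.

The theorem of \cite{AT} assumes that $J$ is $C^3$, has a unique minimizer, and satisfies
\begin{equation}\label{growth}
\kappa_1\tilde J^{2-\frac1m}\leq\|\nabla J\|^2\leq\kappa_2\tilde J^{2-\frac1m},\qquad
\gamma_1\tilde J^{1-\frac1m}\leq\|\nabla^2J\|\leq\gamma_2\tilde J^{1-\frac1m}
\end{equation}
on a bounded domain, with $m\geq1$ and $\kappa_i,\gamma_i>0$. For integer $\omega_j$ and large $\omega$, it gives success from every point of
\[
\Delta_0=\big\{(\bm x,z):\ y>0,\ \ \tilde J(\bm x)\leq J_0,\ \ z-J^*\leq z_0,\ \ \tanh\big(\tilde J(\bm x)^{2-\frac1m}\big)\leq y_0\,y\big\}.
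\]
Its proof allows any sufficiently large $y_0$ and any $z_0>J_0+y_0$. Our principal counterexample is the norm
\begin{equation}\label{norm}
J_M(\bm x)=M|x_1|+\frac1M\sum_{1<j<n}|x_j|+|x_n| .
\end{equation}

\begin{thm}\label{main}
Fix $0<\omega_1<\dots<\omega_n$ and $\omega>0$. All solutions of \eqref{sys} succeed for all coercive convex costs if and only if $n=1$, or $n=2$ and $\omega_2\leq2\omega_1$. More precisely:
\begin{enumerate}
\item Let $n=1$, or $n=2$ and $\omega_2\leq2\omega_1$, and let $J$ satisfy Assumption~\ref{A1}. Along every solution, $\bm x(t)$ has a stationary limit point as $t\to t_+$. If all stationary points are global minimizers, every solution succeeds.

\item Let $\omega_n>2\omega_1$. There are $M_0$ and $Y$, depending only on $\omega_1,\dots,\omega_n$, such that the following holds for $J=J_M$ with $M\geq M_0$. Call a solution \emph{trapped} if $t_+=\infty$,
\begin{equation}\label{decay}
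y(t)\leq e^{\pi+2}\,y(0)\,e^{-(\Omega_n-2\Omega_1)t}\qquad\text{for all }t\geq0,
\end{equation}
and $\bm x(t)$ converges to a point other than the minimizer $\bm 0$.
\begin{enumerate}
\item Let $\bm p\in\mathbb R^n$ have $p_1=0$ and $p_j\geq0$ for $j\geq2$. For every $\omega>0$, each neighborhood of $(\bm p,J_M(\bm p))$ contains a nonempty open set of initial conditions whose solutions are trapped and never leave that neighborhood.
\item Let $m\geq1$, $J_0,z_0>0$ and $y_0\geq Y$. For all sufficiently large $\omega$, the set $\Delta_0$ contains a nonempty open set of initial conditions whose solutions are trapped.
\end{enumerate}

\item Let $n\geq3$. There are a coercive convex cost with a unique minimizer $\bm x^*$, and a solution with $t_+<\infty$, such that $y(t)\to0$ and $\bm x(t)\to\bar{\bm x}\neq\bm x^*$ as $t\to t_+$. This cost depends on the frequencies, including $\omega$.
\end{enumerate}
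\end{thm}
\begin{proof}
See Appendix~\ref{appB} for the three parts. They imply the first assertion, because a convex function on $\mathbb R^n$ is locally Lipschitz and its stationary points are minimizers.
\end{proof}

\begin{rem}
The factor two has a simple informal explanation. Near the crease $x_1=0$ of \eqref{norm}, the phase $\log y$ locks to the slowest dither and therefore grows at the rate $\Omega_1$. The coordinate $x_n$ then oscillates at the beat frequency $\Omega_n-\Omega_1$ and carries the state across the crease twice per beat. Each crossing lowers $\log y$ by $\pi$. The net rate is $\Omega_1-(\Omega_n-\Omega_1)$, which is the exponent in \eqref{decay}.
\end{rem}

\section{Examples}
\begin{exmp}
Take $n=3$ and $(\omega_1,\omega_2,\omega_3)=(1,2,3)$. For large $M$, part 2 of Theorem~\ref{main} applies to
\[
J(\bm x)=M|x_1|+|x_2|/M+|x_3|.
\]
On an open set of initial conditions the input decays at least as fast as $e^{-\pi\omega t}$, and the state comes to rest at a non-optimal point. A large initial gap is not in itself a safeguard. If $\lambda=e^{\pi N}$ with $N\in\mathbb N$, then $(\bm x,z)\mapsto(\lambda\bm x,\lambda^2z)$ maps solutions for $J$ to solutions for $\lambda J$, and it multiplies the gap by $\lambda^2$.
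\end{exmp}

The simulation in \cite{AT} uses $(\omega_1,\omega_2)=(1,2)$, which lies exactly on the threshold. For this pair every solution succeeds on every coercive convex cost. However, a small gap can fail to grow for a long time, even on smooth costs of the class \eqref{growth}.

\begin{prop}\label{slow}
Let $n=2$ and $\omega_2=2\omega_1$. There is $c>0$, depending only on $\omega_1$, such that for each $L\geq1/c$ some coercive convex $C^\infty$ cost with minimizer $\bm0$ has the following properties.
\begin{enumerate}
\item It satisfies \eqref{growth} on $\|\bm x\|\leq3$ with $m=1$, $\kappa_1=c$, $\kappa_2=2L$, $\gamma_2=L$ and some $\gamma_1>0$.
\item For every $\omega\in[1,cL]$ there is a solution with $y(0)\geq c\,\omega/L^2$ such that
\[
1\leq\|\bm x(t)\|\leq3\qquad\text{for }\ 0\leq t\leq cL^2/\omega .
\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

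\begin{rem}
In the Lie bracket approximation of \eqref{sys}, $\dot{\bm x}=-\nabla J(\bm x)$ whatever the gap. It therefore predicts $\tilde J(\bm x(t))\leq e^{-ct}\tilde J(\bm x(0))$ for these costs, uniformly in $L$. Proposition~\ref{slow} shows that the true time can be of order $L^2/\omega$ or more when the initial gap is polynomially small. It makes no claim about initial gaps of order one.
\end{rem}

\section{Conclusion and Future work}
On convex costs without smoothness, global convergence of the law of \cite{AT} is decided by the dimension and the frequency ratio alone. It holds on the line, and in the plane up to an octave, and in no other case. We leave open whether failure can occur on an open set when $n\geq3$ and $\omega_n\leq2\omega_1$. Our constants $M_0$ and $Y$ come from a compactness argument, and explicit values would also be of interest.

\appendix
\section{Preliminary Results}\label{appA}
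Set
\[
\nu_j=\Omega_j-\Omega_1,\qquad r=\sqrt y,\qquad \psi=\log y-\Omega_1t-\pi/2 .
\]
The phase $\psi$ is a real number and is not reduced modulo $2\pi$. System \eqref{sys} gives
\begin{equation}\label{phase}
\dot x_j=c_jr\sin(\nu_jt-\psi),\qquad \dot\psi=-1-\Omega_1-\frac1{r^2}\frac{d}{dt}J(\bm x(t)).
\end{equation}
The phase is locally Lipschitz in time, and all equations for its derivative are meant almost everywhere.

Our examples are assembled from costs of the form
\begin{equation}\label{Q}
Q(\bm x)=Mh_\sigma(x_1)+\sum_{j\geq2}g_jx_j+\text{const},\qquad h_\sigma(x)=\sqrt{x^2+\sigma^2},\quad\sigma\geq0,
\end{equation}
where $h_0'=\operatorname{sgn}$. These costs are not coercive. Still, a solution can be continued beyond any finite time up to which $\psi$ is bounded, since $y$, $1/y$ and $\dot{\bm x}$ are then bounded. Put
\[
\alpha(t)=\sum_{j\geq2}c_jg_j\cos\nu_jt,\qquad \beta(t)=\sum_{j\geq2}c_jg_j\sin\nu_jt .
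\]
Then \eqref{phase} contains the closed subsystem
\begin{equation}\label{closed}
\dot x_1=-c_1r\sin\psi,\qquad r(\dot\psi+1+\Omega_1)=\big(c_1Mh_\sigma'(x_1)+\alpha\big)\sin\psi-\beta\cos\psi .
\end{equation}

A \emph{frame} $(\bar t,\ell,\tau,B)$ consists of a starting time, an integer, and two positive units. It defines
\[
\bar r=e^{(\Omega_1\bar t+\pi/2-\ell\pi)/2},\qquad t=\bar t+\tau s,\qquad v=\psi+\ell\pi,\qquad \xi=\frac{(-1)^\ell Mx_1}{\bar rB\tau}.
\]
With derivatives taken in $s$, system \eqref{closed} becomes
\begin{equation}\label{scaled}
\varepsilon\xi'=-R\sin v,\qquad
\delta R\,(v'+\gamma)=F:=\frac{h_{\hat\sigma}'(\xi)+q(s)}{\varepsilon}\sin v-b(s)\cos v,
\end{equation}
where $R=r/\bar r=e^{(v+as)/2}$ and
\begin{gather*}
a=\Omega_1\tau,\qquad \gamma=(1+\Omega_1)\tau,\qquad \varepsilon=\frac B{c_1M},\qquad \delta=\frac{\bar r}{B\tau},\\
\hat\sigma=\frac{M\sigma}{\bar rB\tau},\qquad q=\frac{(-1)^\ell\alpha}{c_1M},\qquad b=\frac{(-1)^\ell\beta}B .
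\end{gather*}
Fix $T>0$, $a_*\geq0$ and a continuous function $b_*$ on $[0,T]$. An initial value problem of this kind is \emph{$\eta$-small} if $\varepsilon\leq\eta^2$ and each of
\[
\delta(1+\gamma),\quad \hat\sigma,\quad \|q\|_{C^1[0,T]},\quad \|b-b_*\|_{C[0,T]},\quad |a-a_*|,\quad |v(0)|
\]
is at most $\eta$. The first lemma shows that each crossing of the crease lowers the phase by $\pi$.

\begin{lem}\label{cross}
Let $w>0$ and
\[
H(s)=-w+\int_0^sb_*(u)\,e^{a_*u/2}\,du .
\]
Suppose that $H(T)\neq0$ and that $b_*\neq0$ at every zero of $H$. Let $k(s)$ be the number of zeros of $H$ in $[0,s]$. Consider a sequence of $\eta$-small problems with $\eta\to0$ and $\xi(0)\to-w$. Then:
\begin{enumerate}
\item eventually the solution exists on $[0,T]$ and satisfies $-k(T)\pi-\eta\leq v\leq\eta$;
\item outside any fixed neighborhood of the zeros of $H$, eventually $|v(s)+k(s)\pi|\leq\eta$;
\item $\xi(T)\to e^{-k(T)\pi/2}H(T)$.
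\end{enumerate}
\end{lem}
\begin{proof}
All statements refer to late terms of the sequence. Multiply the second equation of \eqref{scaled} by $R$ and use the first. This gives
\[
\big(h_{\hat\sigma}(\xi)+q\xi+\delta R^2\big)'=q'\xi-\delta(\gamma-a)R^2-bR\cos v .
\]
Consider an interval starting at $s_0$ on which $v$ is bounded, with $\xi(s_0)$ bounded, both uniformly along the sequence. Integration gives $\sup|\xi|\leq C+C\eta\sup|\xi|$. So $\xi$ is bounded there, and
\begin{equation}\label{energy}
|\xi(s)|=|\xi(s_0)|-\int_{s_0}^sb_*(u)\,e^{(v+a_*u)/2}\cos v\,du+O(\eta).
\end{equation}

\emph{Before the crossing.} If $|\xi|\geq\eta$, then $h_{\hat\sigma}'(\xi)+q$ has the sign of $\xi$ and modulus at least $1/2$. Hence, while $\xi\leq-\eta$,
\[
\mp F\geq\frac{\sin\eta}{2\eta^2}-C\qquad\text{at }v=\pm\eta .
\]
The right side tends to infinity and $\delta R\gamma=O(\eta)$, so $v$ cannot leave $[-\eta,\eta]$. Let $s_1$ be the first time at which $\xi=-\eta$, or $T$ if there is none. By \eqref{energy}, $\xi=H+o(1)$ uniformly on $[0,s_1]$. This proves the lemma if $H$ has no zero. Otherwise $H$ changes sign at its first zero $s_*$, so $s_1\to s_*$. Moreover $b_*(s_*)>0$. Fix $\rho,\mu>0$ such that $b\geq4\mu$ on $I=[s_*-\rho,s_*+\rho]\subset(0,T)$.

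\emph{The crossing.} Put $\lambda=\mu\varepsilon/2<\eta$. Since $|h_{\hat\sigma}'+q|\leq2$, the following holds on $I$ for every value of $\xi$:
\[
F\leq-2\mu\quad\text{if }|v|\leq\lambda,\qquad F\geq2\mu\quad\text{if }|v+\pi|\leq\lambda .
\]
Thus $v$ cannot leave $[-\pi+\lambda,-\lambda]$ during $I$. On $[s_*-\rho,s_1]$ we have $F\leq-2\mu$ for all $v\in[-\lambda,\eta]$. Therefore $v$ enters $[-\pi+\lambda,-\lambda]$ by the time $s_*-\rho+O(\delta)$, which precedes $s_1$. It follows that
\[
\xi'\geq R\,\frac{\sin\lambda}{\varepsilon}\geq c>0\qquad\text{on }[s_1,s_*+\rho].
\]
So $\xi\geq\eta$ from a time $s_1+O(\eta)$ until $s_*+\rho$.

While $\xi\geq\eta$ in $I$, we have $F\leq-2\mu$ for all $v\in[-\pi+\eta,0]$. Indeed, for $v\geq-\pi/3$ the first term of $F$ is nonpositive and the second is at most $-2\mu$. For $v\leq-\pi/3$ the first term is at most $-\sin\eta/(2\eta^2)$. Hence $v$ enters $[-\pi,-\pi+\eta]$ after a further time $O(\delta)$ and stays there until $s_*+\rho$. Now \eqref{energy}, applied from $s_1$, gives
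\[
\xi(s_*+\rho)\to e^{-\pi/2}H(s_*+\rho)>0 .
\]

\emph{Later crossings.} The substitution $(\xi,v,q,b)\mapsto(-\xi,v+\pi,-q,-b)$ preserves \eqref{scaled}, except that the formula for $R$ acquires the constant factor $e^{-\pi/2}$. This factor multiplies the integral in \eqref{energy} and affects no other step. We may therefore repeat the argument from $s_*+\rho$. The zeros of $H$ are simple, hence finite in number, and the lemma follows.
\end{proof}

The second lemma shows that the crossings can recur forever, once in each half period of the beat.

\begin{lem}\label{return}
Let $\omega_n\geq2\omega_1$. Put $\tau=1/\nu_n$ and $B=c_n$, so that $a=\omega_1/(\omega_n-\omega_1)\leq1$. In \eqref{Q}, take $g_n=1$ and $g_j=1/M$ for $1<j<n$. There are $\eta\in(0,1)$, $M_0\geq1$ and a nondegenerate compact interval $W\subset(0,\infty)$, depending only on $\omega_1,\dots,\omega_n$, with the following property.

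Let $M\geq M_0$, let $\ell$ be an even integer, and put $r_0=e^{\pi/4-\ell\pi/2}$ and $A=r_0B\tau$. Suppose that
\begin{equation}\label{init}
r_0(1+\gamma)\leq\eta B\tau,\qquad \big|\log\big(y(0)/r_0^2\big)\big|\leq\eta,\qquad -Mx_1(0)/A\in W .
\end{equation}
Suppose also that either $\sigma=0$, or $a=1$ and $M\sigma\leq\eta A$. Then the solution exists for all $t\geq0$, and
\begin{equation}\label{bound}
y(t)\leq e^{\pi+1}r_0^2\,e^{-(\Omega_n-2\Omega_1)t},\qquad M|x_1(N\pi\tau)|\leq A\max W\quad(N=0,1,\dots).
\end{equation}
\end{lem}
\begin{proof}
Take $T=\pi$, $a_*=a$ and $b_*(s)=\sin s$. Let
\[
S=\int_0^\pi e^{as/2}\sin s\,ds,\qquad \varrho=e^{-a\pi/2}<1,\qquad w_*=\frac{\varrho S}{1+\varrho},\qquad W=\Big[\frac{w_*}2,\frac{3w_*}2\Big].
\]
Then $W\subset(0,S)$. For $w\in W$, the function $H$ has exactly one zero, which lies in $(0,\pi)$, and $H(\pi)=S-w$. The map $w\mapsto\varrho(S-w)$ is a contraction with fixed point $w_*$, so it sends $W$ into its interior.

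We claim that, for some $\eta\in(0,1)$, every $\eta$-small problem with $-\xi(0)\in W$ has a solution on $[0,\pi]$ with
\begin{equation}\label{step}
v\leq\eta,\qquad |v(\pi)+\pi|\leq\eta,\qquad e^{(1-a)\pi/2}\,\xi(\pi)\in W .
\end{equation}
Otherwise there are counterexamples with $\eta\to0$ and $-\xi(0)\to w\in W$. By Lemma~\ref{cross}, they eventually have the first two properties, and $e^{(1-a)\pi/2}\xi(\pi)\to\varrho(S-w)\in\operatorname{int}W$. This is a contradiction.

On the interval $[N\pi\tau,(N+1)\pi\tau]$, use the frame $(N\pi\tau,\ell+N,\tau,B)$. It has $\bar r=r_0e^{-N(1-a)\pi/2}\leq r_0$, so $\delta(1+\gamma)\leq\eta$. The assumption on $\sigma$ gives $\hat\sigma\leq\eta$. Also $\varepsilon$, $\|q\|_{C^1}$ and $\|b-\sin\|_{C}$ are at most $C/M$. Here $C$ depends only on the $\omega_j$, because $c_j/c_1=\sqrt{\omega_j/\omega_1}$ and $\nu_j\tau\leq1$. Choose $M_0\geq1$ with $C/M_0\leq\eta^2$.

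The final values $(\xi(\pi),v(\pi))$ in one frame become the initial values
\[
\big(-e^{(1-a)\pi/2}\xi(\pi),\ v(\pi)+\pi\big)
\]
in the next. By \eqref{init}, \eqref{step} and induction, every frame is $\eta$-small and has $-\xi(0)\in W$. This gives global existence and the bound on $x_1$. Finally, on the $N$th interval we have $y=r_0^2e^{v+\Omega_1t-N\pi}$ with $v\leq1$ and $N\pi\geq\nu_nt-\pi$. This gives the bound on $y$.
\end{proof}

\section{Proof of Main Theorem}\label{appB}

\begin{proof}[Proof of part 1]
Since $J^*\leq J(\bm x)<z\leq z(0)$, the functions $\bm x$, $y$ and $\dot{\bm x}$ are bounded, and $y$ is Lipschitz. If $t_+=\infty$, then $\int_0^\infty y\,dt\leq z(0)-J^*$ implies $y\to0$. If $t_+<\infty$, the state converges, and maximality again implies $y\to0$. In both cases $\psi\to-\infty$.

Suppose that the compact set $\mathcal L$ of limit points of $\bm x(t)$ contains no stationary point. Use the coordinates $x_j/c_j$, so that the factors $c_j$ disappear from \eqref{phase}. We need the following standard facts \cite[Chapter~2]{Cla}. The sets $\partial J(\bm x)$ are nonempty, compact, convex, locally bounded and upper semicontinuous in $\bm x$. Along a $C^1$ curve, for almost every $t$,
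\[
\frac d{dt}J(\bm x(t))=\bm g(t)\cdot\dot{\bm x}(t)\qquad\text{for some }\bm g(t)\in\partial J(\bm x(t)).
\]
At each point of $\mathcal L$, separate $\partial J$ from the origin. A partition of unity then gives a continuous vector field $\bm D$ on a compact neighborhood $\mathcal N$ of $\mathcal L$, and a constant $G$, such that
\[
\bm g\cdot\bm D(\bm x)\leq-2,\qquad \|\bm g\|\leq G\qquad\text{for all }\bm x\in\mathcal N,\ \bm g\in\partial J(\bm x).
\]
From now on we consider only times so close to $t_+$ that $\bm x(t)\in\mathcal N$.

If $n=1$, then $D(x(t))$ has a constant sign. Near each level of $\psi$ at which $-\sin\psi$ equals that sign, \eqref{phase} gives $\dot\psi\geq-1-\Omega_1+c/r$, which is eventually positive. These levels recur with period $2\pi$, which contradicts $\psi\to-\infty$.

Now let $n=2$ and $\nu=\nu_2$. The frequency hypothesis says that $\nu\leq\Omega_1$.

\emph{Step 1: a reference phase.} We construct a bounded, piecewise constant vector $\bm d(t)$ with the following properties at late times. First, $\|\bm d(t)-\bm D(\bm x(t))\|\leq1/G$, so that $\bm g\cdot\bm d\leq-1$. Second,
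\[
Z(t)=d_2(t)-d_1(t)e^{\mathrm i\nu t}
\]
is continuous and bounded away from zero, and a continuous argument $\vartheta$ of $Z$ is Lipschitz and bounded below.

If $t_+<\infty$, take a constant $\bm d$ close to $\bm D(\lim\bm x)$ with $|d_1|\neq|d_2|$.

If $t_+=\infty$, put $\rho=1/(3G)$. For each large integer $N$, choose a real $\zeta_N$ with $|\zeta_N|\geq\rho$ that lies within $\rho$ of the value of $D_2-(-1)^ND_1$ at $\bm x(N\pi/\nu)$. On $[N\pi/\nu,(N+1)\pi/\nu)$, set
\[
d_1=\tfrac12(-1)^N(\zeta_{N+1}-\zeta_N),\qquad d_2=\tfrac12(\zeta_{N+1}+\zeta_N).
\]
Since $\dot{\bm x}\to0$, we have $\|\bm d-\bm D(\bm x)\|\leq2\rho+o(1)$. On the $N$th interval, $Z$ runs counterclockwise from $\zeta_N$ to $\zeta_{N+1}$ along half of a circle centered on the real axis. Hence $Z$ is Lipschitz and $|Z|\geq\rho$. Over the interval, its argument changes by $0$ if $\zeta_N\zeta_{N+1}>0$ and by $+\pi$ otherwise. All the required properties follow.

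\emph{Step 2: the relative phase.} We have $\dot{\bm x}=r\bm V(t,\psi)$ with $\bm V(t,\psi)=(-\sin\psi,\ \sin(\nu t-\psi))$. Substituting $e^{\mathrm i\vartheta}=Z/|Z|$ gives
\[
\bm V(t,\vartheta)=\frac{\sin\nu t}{|Z|}\,\bm d .
\]
Put $v=\psi-\vartheta$. Then $\bm V(t,\psi)=\bm V(t,\vartheta)\cos v+\bm V(t,\vartheta+\pi/2)\sin v$, and \eqref{phase} yields
\begin{equation}\label{rel}
\dot v=f_0(t)+\frac{f_1(t)\sin\nu t\,\cos v+f_2(t)\sin v}{r},
\end{equation}
where $f_0,f_1,f_2$ are bounded and $f_1=-\bm g\cdot\bm d/|Z|\geq c>0$.

Since $\vartheta$ is bounded below, $v\to-\infty$. For large $k$, let $s_k$ be the first time at which $v=-k\pi$, and put $r_k=r(s_k)$. Then $s_k\uparrow t_+$ and $r_k\to0$. The function $v$ cannot be increasing in a neighborhood of $s_k$, so \eqref{rel} forces $(-1)^k\sin\nu s_k\leq Cr_k$. Thus there is an integer $N_k$, of parity opposite to that of $k$, such that
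\begin{equation}\label{window}
N_k\pi-Cr_k\leq\nu s_k\leq(N_k+1)\pi+Cr_k .
\end{equation}

\emph{Step 3: at most one level is lost per half period.} We claim that $N_{k+1}\geq N_k+1$ for all large $k$. If not, parity gives $N_{k+1}\leq N_k-1$, and \eqref{window} gives
\[
N_k\pi-Cr_k\leq\nu s_k<\nu s_{k+1}\leq N_k\pi+Cr_{k+1}.
\]
In particular, $s_{k+1}-s_k\leq1$. Let $s'$ be the last time in $[s_k,s_{k+1}]$ at which $v=-k\pi$. On $[s',s_{k+1}]$ we have $|v+k\pi|\leq\pi$. Since $\vartheta$ is Lipschitz, $r/r_k$ is bounded above and below there. Therefore this interval has length at most $Cr_k$, and $|\sin\nu t|\leq Cr_k$ on it. By \eqref{rel},
\[
|\dot v|\leq C+\frac C{r_k}\,|v+k\pi|\qquad\text{on }[s',s_{k+1}].
\]
Gronwall's inequality gives $\pi=|v(s_{k+1})+k\pi|\leq Cr_k$, which is false for large $k$. This proves the claim.

The claim and \eqref{window} give $\nu s_k\geq k\pi-C$. Hence
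\[
\log y(s_k)=-k\pi+\vartheta(s_k)+\Omega_1s_k+\frac\pi2\ \geq\ \Big(\frac{\Omega_1}\nu-1\Big)k\pi-C\ \geq\ -C,
\]
which contradicts $y\to0$.

So in both dimensions there is a stationary limit point $\bar{\bm x}$. As $z$ is monotone and $y\to0$, we get $z\to J(\bar{\bm x})$. If $\bar{\bm x}$ is a minimizer, then $z\to J^*$. As noted in \cite{AT}, $\dot z\geq-(z-J^*)$ implies $z(t)-J^*\geq(z(0)-J^*)e^{-t}$. This forces $t_+=\infty$.
\end{proof}

\begin{proof}[Proof of part 2]
Use Lemma~\ref{return} with $\sigma=0$, where now $a<1$. Let $\ell$ be any even integer for which the first inequality of \eqref{init} holds. Since $\Omega_n-2\Omega_1=(1-a)/\tau$, the bound \eqref{bound} gives
\[
\int_0^\infty|\dot x_j|\,dt\leq C_1A,\qquad C_1=\frac{2e^{(\pi+1)/2}}{1-a}.
\]
Let $U$ be the nonempty open set of initial conditions defined by
\[
|\log(y/r_0^2)|<\eta,\qquad -Mx_1/A\in\operatorname{int}W,\qquad 2C_1A<x_j-p_j<3C_1A\quad(j\geq2).
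\]
Consider a solution from $U$ for the cost \eqref{Q} of Lemma~\ref{return}, with zero constant term. It satisfies $x_j(t)\geq C_1A$ for all $j\geq2$ and $t\geq0$. In that region the cost equals $J_M$, so this is also the solution for $J_M$. The path $\bm x(t)$ has finite length, its limit is nonzero, and \eqref{decay} follows from $r_0^2\leq e\,y(0)$. The solution is therefore trapped. Moreover $\|\bm x(t)-\bm p\|\leq CA$ and $y(t)\leq Cr_0^2$ for all $t$. Taking $\ell$ large proves (a).

For (b), take $\bm p=\bm 0$ and $\omega\geq1$. Then $\gamma=a+1/\nu_n$ is at most a constant $\bar\gamma$ independent of $\omega$, and $B\tau$ is a constant multiple of $\omega^{-1/2}$. Put $\bar\delta=\eta/(1+\bar\gamma)$. Choose the even integer $\ell$ such that
\[
e^{-\pi}\bar\delta<\delta_0:=r_0/(B\tau)\leq\bar\delta .
\]
The first inequality of \eqref{init} holds, $A=\delta_0(B\tau)^2=O(1/\omega)$, and $r_0^2=\delta_0A$. On $U$ we have $J_M\leq C_2A$ with $C_2=\max W+3nC_1$. Hence $J_M$ and $z$ are $O(1/\omega)$ on $U$, and
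\[
\frac{J_M}y\leq\frac{eC_2A}{r_0^2}\leq\frac{e^{\pi+1}C_2}{\bar\delta}=:Y .
\]
For large $\omega$ we have $J_M\leq1$ on $U$, so $\tanh(J_M^{2-1/m})\leq J_M\leq Yy$. Thus $U\subset\Delta_0$ for all sufficiently large $\omega$.
\end{proof}

\begin{proof}[Proof of part 3]
We add affine pieces to the cost as the solution advances, without changing the values already measured. This is the resisting oracle idea of complexity theory \cite{NY}. Each new piece will force two crossings of the crease in quick succession.

Put $E_j(t)=c_j\sin\nu_jt$ and $P=E_2/E_3$. On $(0,\pi/\nu_3)$ we have $P>0$ and
\[
P'/P=\nu_2\cot\nu_2t-\nu_3\cot\nu_3t>0,
\]
because $u\cot u$ decreases on $(0,\pi)$. Let $t_0=\pi/(4\nu_3)$ and $\chi=E_3(t_0)P'(t_0)>0$.

Stage $i\geq0$ occupies $[t_i,t_{i+1}]$, where $t_{i+1}=t_i+\frac32\tau_i$ and the $\tau_i$ are chosen below. It uses the frame $(t_i,\ell+2i,\tau_i,\chi\tau_i)$, with $\ell$ even, and the cost
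\[
Q_i(\bm x)=M|x_1|-x_2+P_ix_3+\text{const},\qquad P_i=P(t_i+\tau_i).
\]
The constants are fixed by $Q_{i+1}(\bm x(t_{i+1}))=Q_i(\bm x(t_{i+1}))$, so that $y$ is continuous. In stage $i$ we have $\beta(t)=E_3(t)(P_i-P(t))$.

\emph{Step 1: one stage.} Apply Lemma~\ref{cross} with $T=3/2$, $a_*=0$, $b_*(s)=1-s$ and $w=\frac12(1-24^{-2})$. Then
\[
H(s)=\tfrac12\big(24^{-2}-(s-1)^2\big)
\]
has the simple zeros $23/24$ and $25/24$, and $H(T)=-\frac{143}{575}w$.

Consider an $\eta$-small stage that lies in $[t_0,t_0+\eta]$ and has $\xi(0)=-w$. For small $\eta$, it ends with $x_1<0$ and $|v(T)+2\pi|\leq\eta$. Define $\tau_{i+1}$ by requiring $\xi(0)=-w$ in the next frame:
\[
Mx_1(t_{i+1})=-w\,\bar r_{i+1}\chi\tau_{i+1}^2,\qquad\text{where }\ \bar r_{i+1}=\bar r_i\,e^{3a/4-\pi}.
\]
As $\eta\to0$, Lemma~\ref{cross} gives
\[
(\tau_{i+1}/\tau_i)^2=e^{\pi-3a/4}\,|\xi(T)|/w\ \to\ \tfrac{143}{575}\in\big(\tfrac19,\tfrac49\big).
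\]

Next, let $X(s)=(x_3(t)-x_3(t_i))/(\bar r_i\tau_iE_3(t_0))$. Its derivative is $R\sin(\nu_3t-v)/\sin\nu_3t_0$. This is bounded, and it tends to $(-e^{-\pi/2})^{k(s)}$ uniformly away from the two zeros. So $X$ tends uniformly to a piecewise linear function that rises by $\frac{23}{24}$, falls by $\frac2{24}e^{-\pi/2}$, and rises by $\frac{11}{24}e^{-\pi}$. Since $11>2e^{\pi/2}$, the limit attains its minimum only at $0$ and its maximum only at $T$. For small $\eta$, also $X'>0$ in fixed neighborhoods of both ends.

We can therefore fix $\eta\in(0,\min\{1,t_0\})$ such that every such stage satisfies
\begin{equation}\label{stage}
|v(T)+2\pi|\leq\eta,\qquad \frac13\leq\frac{\tau_{i+1}}{\tau_i}\leq\frac23,\qquad x_3(t_i)\leq x_3(t)\leq x_3(t_{i+1})\ \text{ on }[t_i,t_{i+1}],
\end{equation}
and has $v\leq\eta$ throughout. Since $\delta_i=\bar r_i/(\chi\tau_i^2)$, it follows that
\[
\delta_{i+1}/\delta_i\leq9e^{3/4-\pi}<1 .
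\]

\emph{Step 2: all stages.} As long as \eqref{stage} has held, the stages lie in $[t_0,t_0+5\tau_0]$. Uniformly in $i$, and for small $\tau_0$, we then have
\[
b(s)=1-s+O(\tau_0),\qquad a,\gamma=O(\tau_0),\qquad \varepsilon,\ \|q\|_{C^1}=O(1/M),\qquad \delta_i\leq\delta_0 .
\]
Choose $\tau_0$ small, then $M$ large, and then $\ell$ large, which makes $\delta_0$ small. By induction, every stage is $\eta$-small and satisfies \eqref{stage}, provided that stage $0$ starts with $|v|\leq\eta$ and $\xi=-w$.

To arrange this, use $Q_0$ on $[0,t_0]$ as well. While $x_1<0$, the phase $v=\psi+\ell\pi$ obeys the scalar equation
\[
r(\dot v+1+\Omega_1)=-(c_1M-\alpha)\sin v-\beta\cos v,
\]
where $|\alpha|\leq C$ and $0\leq\beta\leq C$ on $[0,t_0]$. We have $\dot v<0$ at $v=0$. For large $M$ and $\ell$, we have $\dot v>0$ at $v=-\eta$. The solution of this equation with $v=0$ at $t=0$ therefore stays in $[-\eta,0]$. By \eqref{phase}, it gives $\dot x_1\geq0$ and $\dot x_3\geq0$ on $[0,t_0]$. Choose $x_1(0)$ so that $Mx_1(t_0)=-w\bar r_0\chi\tau_0^2$. Then $x_1<0$ on all of $[0,t_0]$, as required. The other coordinates of $\bm x(0)$ are arbitrary, and $z(0)=Q_0(\bm x(0))+r(0)^2$.

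The times $t_i$ increase to a finite limit $t_+$. Since $\bar r_i\to0$, we have $y\to0$ as $t\to t_+$, and $\bm x(t)$ tends to some point $\bar{\bm x}$.

\emph{Step 3: one convex cost.} The slopes $P_i$ are bounded and increasing, and
\[
Q_{i+1}(\bm x)-Q_i(\bm x)=(P_{i+1}-P_i)\big(x_3-x_3(t_{i+1})\big).
\]
By \eqref{stage} and the monotonicity of $x_3$ on $[0,t_0]$, this difference is nonpositive along the solution before $t_{i+1}$ and nonnegative afterwards. Hence $Q_\infty=\sup_iQ_i$ agrees, at every time, with the piece in use at that time. The $Q_i$ are convex and uniformly Lipschitz, so $Q_\infty$ is finite and convex. It also satisfies $Q_\infty(\bm x+\lambda\bm e_2)=Q_\infty(\bm x)-\lambda$.

Finally, put $\bm x^*=\bar{\bm x}+\lambda\bm e_2$ with $\lambda>0$, and
\[
J(\bm x)=\max\big\{Q_\infty(\bm x),\ Q_\infty(\bm x^*)+\tfrac12\|\bm x-\bm x^*\|\big\}.
\]
This cost is convex and coercive, and its only minimizer is $\bm x^*\neq\bar{\bm x}$. Along the bounded solution, the second entry is at most $C-\lambda/2$. For large $\lambda$ we thus have $J=Q_\infty$ along the solution. System \eqref{sys} uses only the values $J(\bm x(t))$, so the curve we constructed is a solution for $J$.
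\end{proof}

\section{Proof of Proposition \ref{slow}}\label{appC}
\begin{proof}
Take $\eta$, $W$ and $M=M_0$ from Lemma~\ref{return}, where now $a=1$. Fix an even convex function $K\in C^\infty(\mathbb R)$ with $K(0)=0$, $K''(0)>0$ and $K'=1$ on $[1,\infty)$. Define
\[
J(\bm x)=M\big(h_\sigma(x_1)-\sigma\big)+K(x_2),\qquad \sigma=M/L .
\]
For large $L$ we have $0<\|\nabla^2J\|\leq L$ everywhere, and hence $\|\nabla J\|^2\leq2LJ$. On $[-3,3]$ we have
\[
h_\sigma-\sigma\leq h_\sigma\,(h_\sigma')^2\leq4(h_\sigma')^2,\qquad K\leq C(K')^2 .
\]
So $\|\nabla J\|^2\geq cJ$ on $\|\bm x\|\leq3$, with $c$ independent of $L$. This proves the first property.

Choose the even integer $\ell$ such that $M\sigma/\eta\leq A<e^\pi M\sigma/\eta$. Since $B\tau$ is a constant multiple of $\omega^{-1/2}$, the quantities $A$, $r_0^2$ and $r_0/(B\tau)$ are comparable to $1/L$, $\omega/L^2$ and $\omega/L$, respectively. Also $\gamma$ is bounded for $\omega\geq1$. The first inequality of \eqref{init} therefore holds for $1\leq\omega\leq cL$ if $c$ is small.

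Take $y(0)=r_0^2$, $-Mx_1(0)/A\in W$ and $x_2(0)=2$. Apply Lemma~\ref{return} to the cost of the form \eqref{Q} that agrees with $J$ on $x_2\geq1$. For all $t\geq0$ it gives $y\leq C\omega/L^2$. It also gives $|x_1|\leq C/L$, because $x_1$ moves by at most $CA$ in each interval of length $\pi\tau$. The quantity $x_2+Mh_\sigma(x_1)+y-z$ is constant and $\dot z=-y$, so
\[
|x_2(t)-2|\leq\frac CL+\frac{C\omega t}{L^2}.
\]
After decreasing $c$, we get $|x_1|\leq1$ and $|x_2-2|\leq1/2$ for $L\geq1/c$ and $t\leq cL^2/\omega$. During this time the curve is thus a solution for $J$, and it satisfies $1\leq\|\bm x\|\leq3$.
\end{proof}

\end{document}
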